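\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathscr{P}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Leb}{\mathscr{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ham}{\mathbb{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{hypO}{Hypotheses (OCP)}
\newtheorem*{hypR}{Hypotheses (R$_k$)}

\title{On Exact Sensitivity Relations and Second-Order Differentiability\\ of the Value Function in Mean-Field Optimal Control}
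\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the sensitivity relations of mean-field optimal control, so far known as superdifferential inclusions, are equalities for almost every initial measure. We consider Bolza problems with open-loop controls, whose data have H\"older--Zygmund regularity $k>2$ in space and suitably Lipschitz derivatives with respect to the measure. No convexity is assumed, and ``almost every'' refers to prevalence among the probability measures on a cube of $\R^d$. When $k>d+2$, the costate describes the value function up to a quadratic error in $W_2$, at all times and along every optimal trajectory issued from such a measure. We then prove an Alexandrov-type theorem: for $1<p<\infty$ and $k>2+2d/\min\{p,2\}$, the value function at the initial time has a second-order expansion in $W_p$ at almost every measure. Both thresholds are sharp, as the conclusions can fail at the critical exponent.
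\end{abstract}

\section{Introduction}

Mean-field optimal control deals with large populations of interacting agents, described by a probability measure which is steered through a non-local continuity equation. As in finite dimension, such problems can be approached through the maximum principle or through the value function $\V$. The two viewpoints are tied together by the \textit{sensitivity relations}, which go back in the non-smooth setting to \cite{CV,CF}.

For Bolza problems in Wasserstein spaces, Bonnet and Frankowska \cite[Theorem 5]{BF} obtained the inclusion
\begin{equation}\label{eq:BF}
\big(\Ham(t,\nu^*(t),u^*(t)),-\bar\nu^*(t)\big)\in\eth^+\V(t,\mu^*(t))\qquad\text{for a.e. } t\in[0,T].
\end{equation}
Here $(\mu^*,u^*)$ is an optimal pair, $\nu^*$ is its state-costate curve, $\Ham$ is the Hamiltonian and $\eth^+$ is the Hadamard superdifferential. In \cite{BF2}, they proved Fr\'echet-type versions of \eqref{eq:BF} for Mayer problems, and showed that Gateaux differentiability propagates along optimal trajectories if it holds initially. These inclusions are first-order upper bounds on $\V$. They leave open how often a matching lower bound holds, and to which order.

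In finite dimension, the theorems of Rademacher and Alexandrov provide such lower bounds at almost every initial state, and second-order sensitivity relations are available for regular Hamiltonians \cite{CFS}. On spaces of measures, first-order results of Rademacher type were proved in \cite{DS,CD}, and smoothness of the value function on an open dense set is known for problems with a non-degenerate diffusion and a strictly convex Hamiltonian \cite{CS}. At second order, Alexandrov's almost-everywhere theorem has no direct infinite-dimensional extension \cite{BG}. The recent work \cite{Wang} characterises the separable Banach spaces in which continuous convex functions have a dense set of points of second-order Gateaux differentiability.

\medskip

In this paper, we determine how smooth the data must be for the sensitivity relations to be exact to second order at almost every initial measure. Let $k>2$ be the spatial regularity of the data in the sense of hypotheses (R$_k$) below, and set
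\[
k_p:=2+\frac{2d}{\min\{p,2\}},\qquad 1<p<\infty .
\]
For all initial measures on a given cube, apart from a negligible set, we prove the following.
\begin{itemize}
\item Along every optimal trajectory, $\V$ is differentiable in the measure variable at all times, and jointly differentiable at almost all times. The superdifferential in \eqref{eq:BF} is then a singleton. If $k>d+2$, the remainder in the measure variable is $O(W_2^2)$, uniformly in time (Theorem \ref{thm:sens}).
\item If $k>k_p$, then $\V(0,\cdot)$ has a second-order expansion on the measures carried by the cube, with a Fr\'echet-type remainder $o(W_p^2)$ (Theorem \ref{thm:alex}).
\end{itemize}
We also construct, for $k=k_p$, a problem for which even a remainder $O(W_p^2)$ fails on a non-negligible set (Theorem \ref{thm:sharp}). The control set is an arbitrary closed set, and neither convexity nor differentiability in the control is needed. On the other hand, we require more regularity in the space and measure variables than \cite{BF} does for \eqref{eq:BF}. Theorem \ref{thm:sharp} shows that additional spatial regularity is necessary for the second-order statements. To our knowledge, no almost-everywhere second-order result was known for this class of problems.

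Several tools come from earlier work. Randomising the coefficients of a measure in a basis is the idea behind the Rademacher theorem of \cite{CD}, and semiconcavity in negative norms is used in \cite{DDJ}. Wavelet estimates for $W_p$ are developed in \cite{NWB}, and related adjoint equations and increment formulas appear in \cite{CPS}. Propagating lower bounds forward by dynamic programming is classical, see \cite{CFS,BF2}. The main new steps are a scale-by-scale stability estimate for costates (Proposition \ref{prop:stab}), its use to pass from finite-dimensional expansions to expansions along arbitrary transport plans, and the critical counterexamples.

The article is organised as follows. Section \ref{sec:pre} collects notions on measures, negligible sets and wavelets. Section \ref{sec:ocp} introduces the control problem and its costate potentials. The three theorems are proved in Section \ref{sec:value}, and Section \ref{sec:feed} draws a consequence for optimal feedbacks.

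\section{Preliminaries}\label{sec:pre}

Throughout, $K:=[0,1]^d$ and $\Leb$ is the Lebesgue measure restricted to $K$. Any other cube reduces to $K$ by an affine change of variables.

\subsection{Optimal transport and calculus on measures}

We write $\Pc(S)$ for the Borel probability measures on $S$ with the narrow topology, and $\Pc_c(\R^d)$ for those with compact support. For a transport plan $\gamma\in\Gamma(\mu,\nu)$ with barycentric projection $\bar\gamma$ onto $\mu$, we set
\[
W_{p,\gamma}:=\Big(\int|x-y|^p\dd\gamma(x,y)\Big)^{1/p},\qquad F_\gamma:=\bar\gamma-\Id .
\]
Thus $W_p(\mu,\nu)=\min_\gamma W_{p,\gamma}$ and $\|F_\gamma\|_{L^p(\mu)}\le W_{p,\gamma}$. We also write $\langle F,G\rangle_\mu:=\int\langle F,G\rangle\dd\mu$.

For $a>0$, the H\"older--Zygmund norm is
\[
\|g\|_a:=\|g\|_\infty+\sup_{h\ne0}|h|^{-a}\|\Delta_h^{\lfloor a\rfloor+1}g\|_\infty ,
\]
where $\Delta_hg:=g(\cdot+h)-g$. It is equivalent to the usual H\"older norm when $a$ is not an integer. On a closed ball $B$, we let $\|g\|_{a,B}$ be the infimum of the norms of the extensions of $g$. For a signed measure $\sigma$, we put $\|\sigma\|_{-a}:=\sup\{\int g\dd\sigma:\|g\|_a\le1\}$. If $a>1$, then $\|\nu-\mu\|_{-a}\le CW_1(\mu,\nu)$.

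\begin{Def}[Flat derivatives]
A Borel map $\delta\phi(\mu;y)$, bounded on $\Pc(B)\times B$ for every ball $B$, is a flat derivative of $\phi:\Pc_c(\R^d)\to\R^n$ if, for all $\mu,\nu$,
\[
\phi(\nu)-\phi(\mu)=\int_0^1\!\!\int\delta\phi((1-\theta)\mu+\theta\nu;y)\dd(\nu-\mu)(y)\dd\theta .
\]
\end{Def}

Under our hypotheses, $\nabla_y\delta\phi(\mu;y)$ is the Wasserstein gradient of $\phi$.

\subsection{Negligible sets and wavelets}

The next notion is a variant of the shy sets of \cite{HSY}, in the form relative to a convex set introduced in \cite{AZ}.

\begin{Def}[Negligible sets]
A subset of $\Pc(K)$ is negligible if it is contained in a Borel set $\N$ for which there is a random element $\rho$ of $\Pc(K)$ such that
\[
\Prob\big((1-\epsilon)\mu+\epsilon\rho\in\N\big)=0\qquad\text{for all }\mu\in\Pc(K)\text{ and }\epsilon\in(0,1].
\]
A property holds for almost every measure if it holds outside a negligible set.
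\end{Def}

The complement of a negligible set is dense in total variation. Countable unions of negligible sets are negligible: take $\rho=\sum_{i\ge1}2^{-i}\rho_i$ with independent $\rho_i$, and condition on all of them but one.

We use tensor products of the boundary-adapted wavelets of \cite{CDV}, see also \cite[Section 4.3]{GN}. We rotate the coarsest level so that it contains the constant function, and index that level by $j=0$.

\begin{prop}[Wavelets on the cube]\label{prop:wav}
For every integer $r\ge2$, there is an orthonormal basis of $L^2(K)$ consisting of the constant $1$ and of functions $2^{jd/2}\chi_\lambda\in C^r(K)$, with $\lambda\in\Lambda_j$ and $j\ge0$, such that the following holds.
\begin{enumerate}
\item[$(i)$] $\#\Lambda_j\le C2^{jd}$ and $\|D^i\chi_\lambda\|_\infty\le C2^{ij}$ for $i\le r$. The function $\chi_\lambda$ is supported in a closed cube $Q_\lambda$ of side at most $C2^{-j}$, and the cubes of one level have uniformly bounded overlap.
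\item[$(ii)$] For $j\ge1$, $\chi_\lambda$ is orthogonal to the polynomials of degree at most $r$.
\item[$(iii)$] For large $j$, level $j$ contains $N_j\asymp2^{jd}$ functions $\chi_{j,i}(x)=\chi(2^jx-m_{j,i})$, supported in disjoint cubes $Q_{j,i}$ of side $\asymp2^{-j}$ inside $K$. Here $\chi=\partial_1\Omega$ is a fixed function, and $\chi,\Omega\in C^r_c(\R^d)$ are supported in the same cube.
\end{enumerate}
\end{prop}

We always take $r>k+1$, and $j$ denotes the level of $\lambda$. Define
\[
e_\lambda:=2^{jd}\chi_\lambda\Leb,\qquad c_\lambda(g):=\int g\dd e_\lambda,\qquad P_ng:=\sum_{j\le n}\sum_{\lambda\in\Lambda_j}c_\lambda(g)\chi_\lambda .
\]
The signed measures $e_\lambda$ have zero mass. For non-integer $a\in(1,k]$, Taylor's formula and $(i)$--$(ii)$ give
\begin{equation}\label{eq:wav}
\|e_\lambda\|_{-a}\le C2^{-ja},\qquad\|\nabla(g-P_ng)\|_{L^\infty(K)}\le C2^{-n(a-1)}\|g\|_a .
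\end{equation}

\section{Mean-field optimal control}\label{sec:ocp}

Let $U\subset\R^m$ be non-empty and closed, and let $\U:=L^2([0,T],U)$. For $\tau\in[0,T]$, $\mu\in\Pc_c(\R^d)$ and $u\in\U$, set
\[
J(\tau,\mu,u):=\int_\tau^TL(\mu(t),u(t))\dd t+\varphi(\mu(T)),\qquad\V(\tau,\mu):=\inf_{u\in\U}J(\tau,\mu,u),
\]
where
\begin{equation}\label{eq:CE}
\partial_t\mu(t)+\mathrm{div}_x\big(v(t,\mu(t),u(t))\mu(t)\big)=0,\qquad\mu(\tau)=\mu .
\end{equation}
A pair $(\mu^*(\cdot),u^*(\cdot))$ is optimal for $\mu^0$ if it solves \eqref{eq:CE} from $(0,\mu^0)$ and attains $\V(0,\mu^0)$. We abbreviate $V:=\V(0,\cdot)$ and $\mathcal M_1(\mu):=\int|x|\dd\mu$.

\begin{hypO}
The maps $v,L,\varphi$ are Borel, and for some $C>0$,
\begin{gather*}
|v(t,\mu,u,x)|\le C(1+|x|+\mathcal M_1(\mu))(1+|u|^2),\\
C^{-1}|u|^2\le L(\mu,u)\le C(1+\mathcal M_1(\mu))(1+|u|^2),\qquad\varphi\ge-C .
\end{gather*}
\end{hypO}

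\begin{hypR}
Here $k>2$ and $s:=k/2$. The maps $v,L,\varphi$ have flat derivatives which are Borel in all arguments. For every closed ball $B$ there is $C_B$ such that the following holds for all $(t,u)\in[0,T]\times U$, $x\in B$ and $\mu,\nu\in\Pc(B)$.
\begin{enumerate}
\item[$(i)$] If $G(\mu)$ is any of the functions $v(t,\mu,u,\cdot)$, $\delta v(t,\mu,u,x;\cdot)$, $\delta L(\mu,u;\cdot)$, $\delta\varphi(\mu;\cdot)$, then
\[
\|G(\mu)\|_{k,B}\le C_B(1+|u|^2),\qquad\|G(\mu)-G(\nu)\|_{s,B}\le C_B(1+|u|^2)\|\mu-\nu\|_{-s}.
\]
\item[$(ii)$] For every signed measure $\sigma$ on $B$,
\[
\Big\|\int\delta v(t,\mu,u,x;\cdot)\dd\sigma(x)\Big\|_{s,B}\le C_B(1+|u|^2)\|\sigma\|_{-s}.
\]
\end{enumerate}
\end{hypR}

For instance, (R$_k$) holds for every $k$ when $v$ is affine in $u$ with coefficients $f(x)+\int H(x,y)\dd\mu(y)$, and $\varphi$ and $L-|u|^2$ are smooth functions of finitely many integrals $\int f_i\dd\mu$, where $f,H,f_i$ are smooth. Since (R$_k$) implies (R$_{k'}$) for $2<k'<k$, and the conditions on $k$ in our positive results are strict inequalities, \emph{we assume in their proofs that $k$ is not an integer}. Then $s$ is not an integer either, and $1<s<k-1$.

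These hypotheses place \eqref{eq:CE} in the Cauchy--Lipschitz framework of \cite{BF3}. It has a unique solution forward and backward in time, which is transported by the characteristic flow. By Gr\"onwall's lemma, solutions depend on their data in a $W_2$-Lipschitz way, uniformly for bounded supports and controls bounded in $L^2$.

We localise as follows. Fix a closed ball $B\supset K$. By comparison with a constant control, there is $R>0$ such that, for all $\mu\in\Pc(B)$, every control with $J(0,\mu,u)\le V(\mu)+1$ lies in $\U_R:=\{u\in\U:\|u\|_{L^2}\le R\}$. For $u\in\U_R$, the trajectories which belong to $\Pc(B)$ at some time, and their characteristics which meet $B$, stay in a larger ball. We truncate $v$ and the flat derivatives smoothly outside a neighbourhood of that ball, so that all norms may be taken on $\R^d$. Constants may depend on $B$, but never on $u\in\U_R$.

\begin{Def}[Costate potentials]
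Let $\mu(\cdot)$ be the trajectory issued from $(0,\mu)$ and driven by $u$. Its costate potential $\psi_{\mu,u}$ is the solution of
\begin{equation}\label{eq:adj}
\partial_t\psi(t,y)+\langle v(y),\nabla\psi(t,y)\rangle+\int\langle\delta v(x;y),\nabla\psi(t,x)\rangle\dd\mu(t)(x)+\delta L(y)=0
\end{equation}
with $\psi(T)=\delta\varphi(\mu(T);\cdot)$, where the data are evaluated at $(t,\mu(t),u(t))$.
\end{Def}

The value $\psi(t,y)$ involves the coefficients only near the characteristic through $(t,y)$ and near the supports of $\mu(\cdot)$. Enlarging $B$ therefore defines $\psi_{\mu,u}$ on $[0,T]\times\R^d$, independently of the truncation.

\begin{prop}[Increment formula]\label{prop:inc}
Suppose that \textnormal{(OCP)} and \textnormal{(R$_k$)} hold, with $k$ not an integer. Let $\mu\in\Pc(B)$ and $u\in\U_R$. Then $\psi:=\psi_{\mu,u}$ is well defined, $\sup_t\|\psi(t)\|_{k,B}\le C$, and $t\mapsto\psi(t)\in C^1(B)$ is continuous. For $\tau\in[0,T]$ and $\nu,\nu'\in\Pc(B)$,
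\begin{equation}\label{eq:lip}
|J(\tau,\nu,u)-J(\tau,\nu',u)|\le C\|\nu-\nu'\|_{-k},
\end{equation}
and
\begin{multline}\label{eq:inc}
\Big|J(\tau,\nu,u)-J(\tau,\nu',u)-\int\psi(\tau)\dd(\nu-\nu')\Big|\\
\le C\|\nu-\nu'\|_{-s}\big(\|\nu-\mu(\tau)\|_{-s}+\|\nu'-\mu(\tau)\|_{-s}\big).
\end{multline}
\end{prop}

\begin{proof}
Let $\nu(\cdot),\nu'(\cdot)$ be two trajectories driven by $u$. A bar over a flat derivative denotes its average over the segment joining $\nu'(t)$ to $\nu(t)$. Consider the operators
\[
\mathcal A^{\nu',\nu}_tg(y):=\langle v(t,\nu(t),u(t),y),\nabla g(y)\rangle+\int\langle\overline{\delta v}(t,x;y),\nabla g(x)\rangle\dd\nu'(t)(x).
\]
For $a\in\{s,k\}$ and $t_1\in[\tau,T]$, the problem $\partial_t\Psi+\mathcal A_t^{\nu',\nu}\Psi+f=0$, $\Psi(t_1)=g$ has a unique solution, and
\begin{equation}\label{eq:lin}
\sup_{t\le t_1}\|\Psi(t)\|_a\le C\Big(\|g\|_a+\int_\tau^{t_1}\|f(t)\|_a\dd t\Big).
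\end{equation}
Indeed, the Jacobian of the flow of $v(t,\nu(t),u(t),\cdot)$ is bounded in $\|\cdot\|_{k-1}$, so composition with this flow is bounded for $\|\cdot\|_a$. The integral term of $\mathcal A_t^{\nu',\nu}\Psi$ has $\|\cdot\|_a$-norm at most $C(1+|u(t)|^2)\|\nabla\Psi\|_\infty$. Duhamel's formula along the flow, Picard iteration and Gr\"onwall's lemma then give the claim. The solution is absolutely continuous in time for the uniform norm, hence continuous in $C^1$ by interpolation. Taking $\nu(\cdot)=\nu'(\cdot)=\mu(\cdot)$ yields the assertions on $\psi$.

Put $\sigma(t):=\nu(t)-\nu'(t)$. The difference of the two velocity fields at $x$ equals $\int\overline{\delta v}(t,x;y)\dd\sigma(t)(y)$. Therefore
\begin{equation}\label{eq:dual}
\frac{\mathrm d}{\mathrm dt}\int\Psi(t)\dd\sigma(t)=\int\big(\partial_t\Psi+\mathcal A^{\nu',\nu}_t\Psi\big)\dd\sigma(t)=-\int f(t)\dd\sigma(t).
\end{equation}
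With $f=0$, this gives $\|\sigma(t_1)\|_{-s}\le C\|\sigma(\tau)\|_{-s}$. With $t_1=T$, $f=\overline{\delta L}$ and $g=\overline{\delta\varphi}$, it gives
\[
J(\tau,\nu,u)-J(\tau,\nu',u)=\int\Psi(\tau)\dd(\nu-\nu'),
\]
and \eqref{eq:lip} follows from \eqref{eq:lin}.

For this last choice, $\Psi-\psi$ solves the same linear problem, with final datum $\overline{\delta\varphi}-\delta\varphi[\mu]$ and source
\begin{multline*}
\langle v[\nu]-v[\mu],\nabla\psi\rangle+\int\big\langle(\overline{\delta v}-\delta v[\mu])(x;\cdot),\nabla\psi(x)\big\rangle\dd\nu'(t)(x)\\
+\int\big\langle\delta v[\mu](x;\cdot),\nabla\psi(x)\big\rangle\dd(\nu'(t)-\mu(t))(x)+\overline{\delta L}-\delta L[\mu].
\end{multline*}
Here brackets indicate the trajectory along which the data are evaluated. Let $D:=\|\nu-\mu(\tau)\|_{-s}+\|\nu'-\mu(\tau)\|_{-s}$. Since $s<k-1$, multiplication by the components of $\nabla\psi$ is bounded for $\|\cdot\|_{s}$ and $\|\cdot\|_{-s}$. By (R$_k$) and the stability estimate just proved, the source has $\|\cdot\|_s$-norm at most $C(1+|u(t)|^2)D$, and the final datum has norm at most $CD$. Thus $\|\Psi(\tau)-\psi(\tau)\|_s\le CD$, which proves \eqref{eq:inc}.
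\end{proof}

Taking infima over $\U_R$, we obtain
\begin{equation}\label{eq:semi}
|V(\nu)-V(\mu)|\le C\|\nu-\mu\|_{-k},\qquad V(\mu+\sigma)+V(\mu-\sigma)-2V(\mu)\le C\|\sigma\|_{-s}^2,
\end{equation}
whenever the measures involved belong to $\Pc(B)$.

For an optimal pair issued from $\mu^0$, we write $\psi^*:=\psi_{\mu^0,u^*}$. Differentiating \eqref{eq:adj} in $y$ shows that $-\nabla\psi^*$ solves the adjoint equation of the maximum principle along characteristics. The state-costate curve of \cite{BF} is therefore $\nu^*(t)=(\Id,-\nabla\psi^*(t))_\#\mu^*(t)$, so that $-\bar\nu^*(t)=\nabla\psi^*(t)$. The Hamiltonian $\Ham(t,\nu^*(t),u)$ equals
\[
\Ham^*(t,u):=-\langle\nabla\psi^*(t),v(t,\mu^*(t),u)\rangle_{\mu^*(t)}-L(\mu^*(t),u).
\]

\section{Properties of the value function}\label{sec:value}

In Sections \ref{sub:reg}--\ref{sub:alex}, hypotheses (OCP) and (R$_k$) are in force.

\subsection{Regular measures and stability of costates}\label{sub:reg}

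For $\mu\in\Pc(K)$, define
\[
M_\lambda(\mu):=\sup_z\frac{\big[2V(\mu)-V(\mu+ze_\lambda)-V(\mu-ze_\lambda)\big]_+}{z^2},\qquad b_\lambda^2:=M_\lambda(\mu)+2^{-j(k-d)},
\]
where $z$ ranges over the positive numbers such that $\mu\pm ze_\lambda\in\Pc(K)$.

\begin{Def}[Regular measures]
A measure $\mu\in\Pc(K)$ is regular if the following holds.
\begin{enumerate}
\item[$(a)$] $\mu\ge c\Leb$ for some $c>0$.
\item[$(b)$] For every $n$, the function $z\mapsto V(\mu+\sum_{j\le n}\sum_{\lambda\in\Lambda_j}z_\lambda e_\lambda)$ has a second-order Taylor expansion at $z=0$.
\item[$(c)$] For some $C$ and all $j$,
\[
\max_{\lambda\in\Lambda_j}b_\lambda^2\le C(1+j)^42^{-j(k-2d)},\qquad\sum_{\lambda\in\Lambda_j}b_\lambda^2\,\mu(Q_\lambda)\le C(1+j)^52^{-j(k-d)}.
\]
\end{enumerate}
\end{Def}

\begin{prop}[Prevalence]\label{prop:prev}
Almost every $\mu\in\Pc(K)$ is regular.
\end{prop}

\begin{proof}
We first note that the regular measures form a Borel set. On each closed set $\{\mu\ge\Leb/i\}$, the function in $(b)$ is continuous in $(\mu,z)$ for small $z$. Property $(b)$ is equivalent to the existence, for every $l\in\mathbb N$, of a quadratic polynomial approximating this function within $|z|^2/l$ near $0$. Once the neighbourhood and a bound on the coefficients are fixed, this is a closed condition on $\mu$. Moreover, $M_\lambda$ can be computed with rational $z$.

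Let $(\xi_\lambda)$ be independent and uniform in $[-1,1]$. Put $\eta_j:=\eta_0(1+j)^{-2}$, with $\eta_0>0$ so small that $\sum_\lambda\eta_j|\chi_\lambda|\le1/4$, and set
\[
\rho:=\Big(1+\sum_\lambda\eta_j\xi_\lambda\chi_\lambda\Big)\Leb .
\]
Fix $\mu^0\in\Pc(K)$ and $\epsilon\in(0,1]$. We show that $\mu:=(1-\epsilon)\mu^0+\epsilon\rho$ is almost surely regular. Property $(a)$ always holds. For $(b)$, condition on the coefficients of level greater than $n$. By \eqref{eq:semi}, $V(\mu)$ is a semiconcave function of the remaining ones, so Alexandrov's theorem \cite[Section 6.4]{EG} applies.

To prove $(c)$, condition on all coefficients except $\xi_\lambda$. Then $\mu=\mu'+z_j\xi_\lambda e_\lambda$, with $z_j:=\epsilon\eta_j2^{-jd}$ and $\mu'$ fixed. The function $f(z):=V(\mu'+ze_\lambda)$ is defined for $|z|\le3z_j$. By \eqref{eq:wav}, \eqref{eq:semi} and $2s=k$, it satisfies $|f'|\le C2^{-jk}$ and $f''\le C2^{-jk}$. Hence the measure $|f''|$ has mass at most $C2^{-jk}$ on $(-3z_j,3z_j)$. For $|z_0|\le z_j$ and $0<z\le z_j$,
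\[
|f(z_0+z)+f(z_0-z)-2f(z_0)|\le z\,|f''|\big((z_0-z,z_0+z)\big).
\]
By the Lipschitz bound, increments $z>z_j$ contribute at most $C2^{-jk}/z_j$ to $M_\lambda$. The weak-type inequality for the one-dimensional Hardy--Littlewood maximal function of $|f''|$ thus yields
\[
\Prob(b_\lambda^2>w)\le A_j/w\quad\text{for }w>0,\qquad A_j:=C_\epsilon(1+j)^22^{-j(k-d)}.
\]
With $D_j:=(1+j)^42^{-j(k-2d)}$, it follows that
\begin{gather*}
\Prob\Big(\max_{\lambda\in\Lambda_j}b_\lambda^2>D_j\Big)\le C(1+j)^{-2},\\
\Exp\min\{b_\lambda^2,D_j\}\le A_j\big(1+\log_+(D_j/A_j)\big)\le C(1+j)^32^{-j(k-d)}.
\end{gather*}
The deterministic measure $\hat\mu:=\mu^0+2\Leb$ dominates $\mu$, and $\sum_{\lambda\in\Lambda_j}\hat\mu(Q_\lambda)\le C$. By Markov's inequality,
\[
\Prob\Big(\sum_{\lambda\in\Lambda_j}\min\{b_\lambda^2,D_j\}\,\hat\mu(Q_\lambda)>(1+j)^52^{-j(k-d)}\Big)\le C(1+j)^{-2}.
\]
Since each $b_\lambda$ is almost surely finite, $(c)$ follows from the Borel--Cantelli lemma.
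\end{proof}

From now on, $\mu$ is a fixed regular measure, and constants may depend on it. By Ascoli's theorem, there is a minimising sequence $(u_i)$ for $V(\mu)$ such that $\psi_{\mu,u_i}(0)$ converges locally uniformly to a function $\psi$, with $\|\psi\|_{k,B}<\infty$ for every ball $B$. If $u^*$ is optimal, we may take $u_i=u^*$ and $\psi=\psi^*(0)$. For $u\in\U_R$ and $\nu\in\Pc(B)$, set
\begin{gather*}
E(u):=J(0,\mu,u)-V(\mu)\ge0,\qquad g_u:=\psi_{\mu,u}(0)-\psi,\\
r_u(\nu):=J(0,\nu,u)-J(0,\mu,u)-\int\psi_{\mu,u}(0)\dd(\nu-\mu),\\
\Theta_u(\nu):=E(u)+\int g_u\dd(\nu-\mu)+r_u(\nu).
\end{gather*}
Then $\|g_u\|_{k,B}\le C$, and $|r_u(\nu)|\le C\|\nu-\mu\|_{-s}^2$ by \eqref{eq:inc}. Consequently
\begin{equation}\label{eq:R}
\Rem(\nu):=V(\nu)-V(\mu)-\int\psi\dd(\nu-\mu)=\inf_{u\in\U_R}\Theta_u(\nu)\le C\|\nu-\mu\|_{-s}^2,
\end{equation}
where the last inequality is obtained along $(u_i)$.

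\begin{prop}[Stability of costates]\label{prop:stab}
For all $u\in\U_R$ and all $\lambda$,
\begin{equation}\label{eq:coef}
|c_\lambda(g_u)|\le C\min\big\{2^{-jk},\,b_\lambda\sqrt{E(u)}\big\}.
\end{equation}
Moreover, the following holds.
\begin{enumerate}
\item[$(i)$] $\|\nabla g_u\|_{L^\infty(K)}\le\varpi(E(u))$ for a bounded non-decreasing function $\varpi$ with $\varpi(0^+)=0$.
\item[$(ii)$] Let $1<p\le2$, $q:=p/(p-1)$ and $k>k_p$. There are $\beta_n\downarrow0$ and $\theta\in(2-p,1)$ such that
\begin{gather}
\|\nabla g_u\|_{L^q(\mu)}\le C\sqrt{E(u)},\qquad\|\nabla(g_u-P_ng_u)\|_{L^q(\mu)}\le\beta_n\sqrt{E(u)},\label{eq:Lq}\\
|\nabla g_u(x)-\nabla g_u(y)|\le CE(u)^{\theta/2}|x-y|^{p-1}\qquad\text{for }x,y\in K.\label{eq:Hol}
\end{gather}
\end{enumerate}
\end{prop}

\begin{proof}
Write $E=E(u)$. The first bound in \eqref{eq:coef} follows from \eqref{eq:wav}. By $(a)$, there is $c_0>0$ such that $\mu\pm ze_\lambda\in\Pc(K)$ for $0<z\le c_02^{-jd}$. We bound $\Rem$ by $\Theta_u$ at the one of these two points where $\pm c_\lambda(g_u)\le0$, and by \eqref{eq:R} at the other. This gives
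\[
-M_\lambda z^2\le\Rem(\mu+ze_\lambda)+\Rem(\mu-ze_\lambda)\le E-z|c_\lambda(g_u)|+C2^{-jk}z^2,
\]
so that $|c_\lambda(g_u)|\le E/z+Cb_\lambda^2z$. If $E=0$, let $z\to0$. If $0<\sqrt E/b_\lambda\le c_02^{-jd}$, take $z=\sqrt E/b_\lambda$. In the remaining case, $b_\lambda\sqrt E>c_02^{-jd}b_\lambda^2\ge c_02^{-jk}$, and the first bound implies the second. This proves \eqref{eq:coef}.

For $(i)$, take $\varpi(E):=C\sum_j2^j\min\{2^{-jk},\sqrt E\max_{\Lambda_j}b_\lambda\}$ and use dominated convergence.

For $(ii)$, let $G_j:=\sum_{\lambda\in\Lambda_j}b_\lambda\mathbf 1_{Q_\lambda}$. The level-$j$ part of $\nabla g_u$ is bounded pointwise on $K$ by $C2^j\sqrt E\,G_j$. By bounded overlap, $(c)$ controls $G_j$ in $L^\infty$ and in $L^2(\mu)$. Since $q\ge2$, interpolation gives
\[
\|G_j\|_{L^q(\mu)}^2\le C(1+j)^52^{-j(k-2d+2d/q)}=C(1+j)^52^{-j(k-2d/p)}.
\]
As $k>2+2d/p$, the series $\sum_j2^j\|G_j\|_{L^q(\mu)}$ converges, which proves \eqref{eq:Lq}.

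Finally, a geometric mean of the two bounds in \eqref{eq:coef} gives, for $\theta\in(0,1)$,
\[
\max_{\Lambda_j}|c_\lambda(g_u)|\le C(1+j)^22^{-j(k-\theta(k/2+d))}E^{\theta/2}.
\]
The left-hand side of \eqref{eq:Hol} is at most $C|x-y|^{p-1}\sum_j2^{jp}\max_{\Lambda_j}|c_\lambda(g_u)|$. It therefore suffices that $k-\theta(k/2+d)>p$. At $\theta=2-p$, this quantity equals $pk/2-(2-p)d$, which exceeds $p+(p-1)d$. The inequality thus holds for some $\theta\in(2-p,1)$.
\end{proof}

\subsection{Exact sensitivity relations}

Following \cite{BF}, a pair $(\varsigma,\xi)\in\R\times L^2(\mu;\R^d)$ belongs to the Hadamard superdifferential $\eth^+\V(t,\mu)$, for $0<t<T$, if
\[
\limsup_{\epsilon\to0^+}\frac{\V(t+\epsilon h,(\Id+\epsilon F)_\#\mu)-\V(t,\mu)}{\epsilon}\le\varsigma h+\langle\xi,F\rangle_\mu
\]
for all $(h,F)\in\R\times L^\infty(\mu;\R^d)$.

\begin{thm}[Exact sensitivity]\label{thm:sens}
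Suppose that \textnormal{(OCP)} and \textnormal{(R$_k$)} hold for some $k>2$. For almost every $\mu^0\in\Pc(K)$, every optimal pair $(\mu^*(\cdot),u^*(\cdot))$ issued from $\mu^0$ has the following properties, for every ball $B$.
\begin{enumerate}
\item[$(i)$] Uniformly with respect to $t\in[0,T]$ and $\nu\in\Pc(B)$,
\begin{equation}\label{eq:sens}
\V(t,\nu)=\V(t,\mu^*(t))+\int\psi^*(t)\dd(\nu-\mu^*(t))+o\big(W_2(\nu,\mu^*(t))\big).
\end{equation}
\item[$(ii)$] If $k>d+2$, the absolute value of the remainder in \eqref{eq:sens} is at most $CW_2^2(\nu,\mu^*(t))$, for all $t\in[0,T]$ and $\nu\in\Pc(B)$.
\item[$(iii)$] For almost every $t\in(0,T)$, as $h\to0$ and $\nu\to\mu^*(t)$ in $\Pc(B)$,
\begin{multline}\label{eq:joint}
\V(t+h,\nu)=\V(t,\mu^*(t))+h\,\Ham^*(t,u^*(t))+\int\psi^*(t)\dd(\nu-\mu^*(t))\\
+o\big(|h|+W_2(\nu,\mu^*(t))\big).
\end{multline}
In particular,
\[
\eth^+\V(t,\mu^*(t))=\big\{\big(\Ham(t,\nu^*(t),u^*(t)),-\bar\nu^*(t)\big)\big\}.
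\]
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{prop:prev}, we may assume that $\mu=\mu^0$ is regular. We take $\psi=\psi^*(0)$. For $\nu\in\Pc(B)$ and $W:=W_2(\mu,\nu)$, Taylor's formula along an optimal plan gives
\[
\Theta_u(\nu)\ge E(u)-\|\nabla g_u\|_{L^2(\mu)}W-CW^2 .
\]
We use Proposition \ref{prop:stab}-$(i)$ and distinguish whether $E(u)\ge\|\varpi\|_\infty W$ or not. This yields $\Rem(\nu)\ge-\varpi(CW)W-CW^2$. If $k>d+2$, then \eqref{eq:Lq} with $p=2$ yields $\Rem(\nu)\ge-CW^2$ instead.

Introduce the gap $\mathcal D(t,\nu):=J(t,\nu,u^*)-\V(t,\nu)\ge0$. Since $\mathcal D(0,\nu)=r_{u^*}(\nu)-\Rem(\nu)$, we have shown on every ball that
\begin{equation}\label{eq:gap}
\mathcal D(0,\nu)=o(W_2(\mu^0,\nu)),\qquad\text{and}\qquad\mathcal D(0,\nu)\le CW_2^2(\mu^0,\nu)\ \text{ if }k>d+2 .
\end{equation}

Now let $t\in[0,T]$ and $\nu\in\Pc(B)$. Solve \eqref{eq:CE} backward from $(t,\nu)$ with the control $u^*$, and call the solution $\nu(\cdot)$. Then $\nu(0)$ is carried by a ball independent of $(t,\nu)$, and $W_2(\nu(0),\mu^0)\le CW_2(\nu,\mu^*(t))$. With $I:=\int_0^tL(\nu(t'),u^*(t'))\dd t'$, concatenation of controls gives
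\[
\V(0,\nu(0))\le I+\V(t,\nu),\qquad J(0,\nu(0),u^*)=I+J(t,\nu,u^*).
\]
Hence $0\le\mathcal D(t,\nu)\le\mathcal D(0,\nu(0))$, and in particular $\mathcal D(t,\mu^*(t))=0$. Items $(i)$ and $(ii)$ follow from \eqref{eq:gap} and from \eqref{eq:inc} with $\nu'=\mu^*(t)$.

For $(iii)$, let $t$ be a Lebesgue point of both $|u^*(\cdot)|^2$ and $\Ham^*(\cdot,u^*(\cdot))$. Then $W_2(\mu^*(t+h),\mu^*(t))=O(|h|)$. We apply $(i)$ at time $t+h$ and use the continuity of $\psi^*$ in $C^1$ to get
\[
\V(t+h,\nu)=\V(t+h,\mu^*(t+h))+\int\psi^*(t)\dd(\nu-\mu^*(t+h))+o\big(|h|+W_2(\nu,\mu^*(t))\big).
\]
By optimality and \eqref{eq:CE},
\begin{align*}
&\V(t+h,\mu^*(t+h))-\V(t,\mu^*(t))-\int\psi^*(t)\dd(\mu^*(t+h)-\mu^*(t))\\
&\qquad=-\int_t^{t+h}\Big(L(\mu^*(t'),u^*(t'))+\big\langle\nabla\psi^*(t),v(t',\mu^*(t'),u^*(t'))\big\rangle_{\mu^*(t')}\Big)\dd t'.
\end{align*}
Replacing $\psi^*(t)$ by $\psi^*(t')$ costs $o(h)$, so the right-hand side equals $h\,\Ham^*(t,u^*(t))+o(h)$. This proves \eqref{eq:joint}.

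The difference quotients in the definition of $\eth^+\V(t,\mu^*(t))$ therefore converge to the limit $h\,\Ham^*(t,u^*(t))+\langle\nabla\psi^*(t),F\rangle_{\mu^*(t)}$. Testing with $\pm(h,F)$ shows that the superdifferential is the announced singleton.
\end{proof}

An exceptional set is needed even for smooth data. If $v=0$, $\varphi=0$, $U=\{-1,1\}$ and $L=2+u\int\cos(\pi x_1)\dd\mu$, then $V(\mu)=T(2-|\int\cos(\pi x_1)\dd\mu|)$.

\subsection{Second-order regularity of the value function}\label{sub:alex}

The next result does not require the existence of optimal controls.

\begin{thm}[Alexandrov-type theorem]\label{thm:alex}
Let $1<p<\infty$, and suppose that \textnormal{(OCP)} and \textnormal{(R$_k$)} hold with $k>k_p$. For almost every $\mu\in\Pc(K)$, there are $\psi\in C^3(\R^d)$ and a continuous quadratic form $\Q$ on $L^p(\mu;\R^d)$ such that
\begin{equation}\label{eq:alex}
\V(0,\nu)=\V(0,\mu)+\int\psi\dd(\nu-\mu)+\Q(F_\gamma)+o(W_{p,\gamma}^2),
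\end{equation}
uniformly over $\nu\in\Pc(K)$ and $\gamma\in\Gamma(\mu,\nu)$. The form $\Q$ is a norm limit of forms of finite rank. One can take $\psi=\psi^*(0)$ for any optimal pair issued from $\mu$.

If $p\ge2$, then \eqref{eq:alex} extends to $\nu\in\Pc(B)$ for any ball $B\supset K$, with an additional error $O(\Xi_\gamma)$, where $\Xi_\gamma:=\int\dist(y,K)|x-y|^2\dd\gamma(x,y)$.
\end{thm}

In particular, when $k>d+2$, almost every $\mu$ satisfies the Taylor formula
\[
\V(0,(\Id+F)_\#\mu)=\V(0,\mu)+\langle\nabla\psi,F\rangle_\mu+\tfrac12\langle D^2\psi\,F,F\rangle_\mu+\Q(F)+o(\|F\|_{L^2(\mu)}^2)
\]
as $\|F\|_{L^\infty(\mu)}\to0$, whether or not $\Id+F$ maps $K$ into itself.

\begin{proof}
The case $p>2$ follows from the case $p=2$, so let $1<p\le2$. Let $\mu$ be regular, with the notation of Section \ref{sub:reg}. Note that $k>3$. We may assume that $\beta_n\ge2^{-n(s-1)}$. Constants denoted by $C$ are independent of $n$ and $u$.

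\smallskip
\noindent\textit{Step 1: finite-dimensional expansions.} For $F\in L^p(\mu;\R^d)$, define
\[
\mu_n[F]:=\mu+\sum_{j\le n}\sum_{\lambda\in\Lambda_j}\langle\nabla\chi_\lambda,F\rangle_\mu\,e_\lambda .
\]
By $(a)$, this measure belongs to $\Pc(K)$ when $\|F\|_{L^p(\mu)}$ is small enough, depending on $n$. By construction,
\begin{equation}\label{eq:mun}
\int g\dd(\mu_n[F]-\mu)=\langle\nabla P_ng,F\rangle_\mu .
\end{equation}
By \eqref{eq:R} and $(b)$, the linear term in the Taylor expansion of $\Rem$ along the first $n$ levels vanishes. Hence there is a continuous quadratic form $\Q_n$ of finite rank such that
\begin{equation}\label{eq:Qn}
\Rem(\mu_n[F])=\Q_n(F)+o(\|F\|_{L^p(\mu)}^2).
\end{equation}

\smallskip
\noindent\textit{Step 2: a comparison principle.} Let $W\ge\|F\|_{L^p(\mu)}$, with $\mu_n[F]\in\Pc(K)$. By \eqref{eq:wav} and \eqref{eq:mun}, $\|\mu_n[F]-\mu\|_{-s}\le CW$. Together with \eqref{eq:Lq} and \eqref{eq:R}, this gives
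\begin{equation}\label{eq:coer}
\Theta_u(\mu_n[F])\ge\tfrac12E(u)-CW^2,\qquad|\Rem(\mu_n[F])|\le CW^2 .
\end{equation}
Suppose that $\nu\in\Pc(B)$, $\alpha\in[0,\frac12)$ and $\Xi\ge0$ satisfy
\begin{equation}\label{eq:comp}
|\Theta_u(\nu)-\Theta_u(\mu_n[F])|\le\alpha\,(E(u)+W^2)+\Xi\qquad\text{for all }u\in\U_R .
\end{equation}
By \eqref{eq:coer}, the right-hand side is at most $2\alpha\Theta_u(\mu_n[F])+C\alpha W^2+\Xi$. Thus
\[
(1-2\alpha)\Theta_u(\mu_n[F])-C\alpha W^2-\Xi\le\Theta_u(\nu)\le(1+2\alpha)\Theta_u(\mu_n[F])+C\alpha W^2+\Xi .
\]
Taking infima over $u$ and using \eqref{eq:coer} again, we obtain
\begin{equation}\label{eq:comp2}
|\Rem(\nu)-\Rem(\mu_n[F])|\le C\alpha W^2+\Xi .
\end{equation}

\smallskip
\noindent\textit{Step 3: convergence of the forms.} Let $n'>n$, and let $W=\|F\|_{L^p(\mu)}$ be small. By \eqref{eq:mun}, \eqref{eq:Lq} and \eqref{eq:wav},
\[
\Big|\int g_u\dd(\mu_{n'}[F]-\mu_n[F])\Big|\le2\beta_n\sqrt{E(u)}\,W,\qquad\|\mu_{n'}[F]-\mu_n[F]\|_{-s}\le C\beta_nW .
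\]
In view of \eqref{eq:inc}, condition \eqref{eq:comp} holds for $\nu=\mu_{n'}[F]$, with $\alpha=C\beta_n$ and $\Xi=0$, provided that $n$ is large. Replacing $F$ by $\epsilon F$ and letting $\epsilon\to0$ in \eqref{eq:Qn} and \eqref{eq:comp2}, we get $\|\Q_{n'}-\Q_n\|\le C\beta_n$. So $\Q_n$ converges in norm to a form $\Q$, and $\|\Q-\Q_n\|\le C\beta_n$.

\smallskip
\noindent\textit{Step 4: arbitrary plans.} Let $\nu\in\Pc(K)$, or $\nu\in\Pc(B)$ if $p=2$. Take $\gamma\in\Gamma(\mu,\nu)$, and put $F:=F_\gamma$ and $W:=W_{p,\gamma}$. Then $\|\nu-\mu\|_{-s}\le CW$. By \eqref{eq:mun},
\begin{equation}\label{eq:split}
\int g\dd(\nu-\mu_n[F])=\langle\nabla(g-P_ng),F\rangle_\mu+\int\big[g(y)-g(x)-\langle\nabla g(x),y-x\rangle\big]\dd\gamma .
\end{equation}
If $\|g\|_s\le1$, the bracket is bounded by $C|x-y|^\kappa$ with $\kappa:=\min\{s,p\}>1$. Hence $\|\nu-\mu_n[F]\|_{-s}\le C(\beta_nW+W^\kappa)$, and \eqref{eq:inc} gives
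\[
|r_u(\nu)-r_u(\mu_n[F])|\le C(\beta_n+W^{\kappa-1})W^2 .
\]

If $g=g_u$, the bracket in \eqref{eq:split} is bounded by
\[
CE(u)^{\theta/2}|x-y|^p+C\,\dist(y,K)|x-y|^2 .
\]
For $y\in K$, this is \eqref{eq:Hol}. For $y\notin K$, we have $p=2$, so \eqref{eq:Hol} gives $|D^2g_u|\le CE(u)^{\theta/2}$ on $K$. Moreover, $D^2g_u$ is uniformly Lipschitz on $B$ because $k>3$, and every point of $[x,y]$ lies within $\dist(y,K)$ of the convex set $K$. This proves the bound in that case.

Since $E^{\theta/2}W^p\le W^{\theta+p-2}(E+W^2)$, we deduce from \eqref{eq:Lq} and \eqref{eq:split} that \eqref{eq:comp} holds with
\[
\alpha=C\big(\beta_n+W^{\kappa-1}+W^{\theta+p-2}\big),\qquad\Xi=C\,\Xi_\gamma ,
\]
for $n$ large and $W$ small. Both exponents of $W$ are positive. By \eqref{eq:Qn}, \eqref{eq:comp2} and Step 3,
\[
\limsup_{W\to0}\frac{|\Rem(\nu)-\Q(F)|-C\,\Xi_\gamma}{W^2}\le C\beta_n .
\]
Letting $n\to\infty$ concludes the proof, as $\Xi_\gamma=0$ for $\nu\in\Pc(K)$.
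\end{proof}

\subsection{Sharpness of the thresholds}

For $p>2$, our example relies on a binary code, obtained by a greedy argument of Gilbert--Varshamov type. We write $d_H$ for the Hamming distance.

\begin{lem}[A separated code]\label{lem:code}
There is $\alpha_0\in(0,1/72]$ such that, for all large $N$, some set $\mathcal C\subset\{-1,1\}^N$ has the following properties. Distinct words of $\mathcal C$ are at distance at least $\alpha_0N$. For every $\zeta\in\{-1,1\}^N$ and every index set $S$ with $\#S\le\alpha_0N$, some $\omega\in\mathcal C$ coincides with $\zeta$ on $S$ and satisfies $d_H(\omega,\zeta)\le N/9$.
\end{lem}

\begin{proof}
Let $\mathcal C_0$ be a maximal set of words with mutual distances greater than $N/12$. Every word is within $N/12$ of $\mathcal C_0$. Fix $\omega_0\in\mathcal C_0$, and go through all pairs consisting of a set $S$ with $\#S\le\alpha_0N$ and a sign pattern on $S$. For each pair, choose a word which has this pattern, lies within $N/36$ of $\omega_0$, and is at distance at least $\alpha_0N$ from the words previously chosen for $\omega_0$.

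This is possible for small $\alpha_0$. Indeed, at least $2^{\lfloor N/72\rfloor}$ words meet the first two requirements. The number of pairs and the cardinality of a ball of radius $\alpha_0N$ are both at most $e^{h(\alpha_0)N}$, where $h(\alpha_0)\to0$ as $\alpha_0\to0$.

Let $\mathcal C$ be the set of all chosen words. Words attached to different elements of $\mathcal C_0$ are at distance at least $N/12-2N/36=N/36$. The covering property follows from $N/12+N/36=N/9$.
\end{proof}

\begin{thm}[Failure at the critical exponent]\label{thm:sharp}
Let $d\ge1$, $1<p<\infty$ and $k=k_p$. There is a problem satisfying \textnormal{(OCP)} and \textnormal{(R$_k$)}, with optimal controls for all initial data, for which the following set is not negligible: the set of $\mu\in\Pc(K)$ such that no bounded Borel function $\psi$ satisfies
\begin{equation}\label{eq:false}
\V(0,\nu)=\V(0,\mu)+\int\psi\dd(\nu-\mu)+O\big(W_p^2(\mu,\nu)\big)\qquad\text{as }\nu\to\mu\text{ in }\Pc(K).
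\end{equation}
\end{thm}

Thus Theorem \ref{thm:sens}-$(ii)$ is false for $k\le d+2$, and Theorem \ref{thm:alex} is false for $k\le k_p$. When $k_p$ is an integer, the example has Zygmund regularity $k_p$, and we do not settle the case of data in the smaller classical space $C^{k_p}$.

\begin{proof}
\textit{Step 1: the problem.} We use the functions $\chi_{j,i}$ of Proposition \ref{prop:wav}-$(iii)$, for $j\ge j_*$ with $j_*$ large. Let $\mathcal C_j:=\{-1,1\}^{N_j}$ if $p\le2$, and let $\mathcal C_j$ be the code of Lemma \ref{lem:code} if $p>2$. Identify $\prod_j\mathcal C_j$ with a Cantor set $U\subset[0,1]$. For $u=(\omega_j)_j\in U$, put
\[
\ell_u:=\sum_j2^{-jk}\sum_i\omega_{j,i}\chi_{j,i}.
\]
With $r':=\lfloor k\rfloor+1$, we have $\|\Delta_h^{r'}\ell_u\|_\infty\le C\sum_j2^{-jk}\min\{1,(2^j|h|)^{r'}\}\le C|h|^k$. So $\|\ell_u\|_k\le C$, and $u\mapsto\ell_u$ is continuous for the uniform norm.

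Take $T=1$, $v=0$, $\varphi=0$ and $L(\mu,u):=C_0-\int\ell_u\dd\mu$, with $C_0$ large. Hypotheses (OCP) and (R$_k$) hold, and a constant control is always optimal. Setting $X_j(\mu):=(2^{jd}\int\chi_{j,i}\dd\mu)_i$, we have
\[
V(\mu)=C_0-\sum_j2^{-j(k+d)}f_j(X_j(\mu)),\qquad f_j(X):=\max_{\omega\in\mathcal C_j}\langle\omega,X\rangle .
\]

\smallskip
\noindent\textit{Step 2: near-ties prevent \eqref{eq:false}.} Fix $j$, write $N=N_j$, and let $\eta>0$ be small. Put $\Delta:=2\eta/N$ if $p\le2$, and $\Delta:=4\eta$ if $p>2$. We say that $X$ is \emph{$\eta$-critical} if there are a maximiser $\omega$ in $f_j(X)$ and a word $\omega'\in\mathcal C_j\setminus\{\omega\}$ with $\langle\omega-\omega',X\rangle\le\Delta$. When $p\le2$, we also require that $d_H(\omega,\omega')=1$.

Suppose that $\mu\ge\Leb/4$ and that $X=X_j(\mu)$ is $\eta$-critical. Let $n:=d_H(\omega,\omega')$ and $z:=2\Delta(\omega'-\omega)/|\omega'-\omega|^2$. The vector $z$ has $n$ non-zero entries, each of modulus $\Delta/n$, and
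\[
f_j(X+z)+f_j(X-z)-2f_j(X)\ge\langle\omega',X+z\rangle+\langle\omega,X-z\rangle-2\langle\omega,X\rangle\ge\Delta .
\]
Set $\nu^\pm:=\mu\pm\sum_iz_i\chi_{j,i}\Leb$. By orthogonality, $X_j(\nu^\pm)=X\pm z$ and the other levels are unchanged. Hence
\[
2V(\mu)-V(\nu^+)-V(\nu^-)\ge2^{-j(k+d)}\Delta .
\]

For small $\eta$, the measures on the segment from $\mu$ to $\nu^\pm$ dominate $\Leb/8$. This segment solves a continuity equation whose momentum is parallel to the first axis, with density $\mp2^{-j}\sum_iz_i\Omega(2^jx-m_{j,i})$. The metric derivative in $W_p$ is bounded by the $L^p$-norm of the velocity \cite[Theorem 8.3.1]{AGS}. Therefore
\[
W_p(\mu,\nu^\pm)\le w:=C2^{-j}(n/N)^{1/p}\Delta/n .
\]
Recall that $N\asymp2^{jd}$, that $n=1$ if $p\le2$, and that $n\ge\alpha_0N$ if $p>2$. In both cases,
\begin{equation}\label{eq:ratio}
\frac{2V(\mu)-V(\nu^+)-V(\nu^-)}{w^2}\ge c\,2^{-j(k+d-2)}\,\frac{n^2(N/n)^{2/p}}{\Delta}\ge\frac{c'\,2^{-j(k-k_p)}}{\eta}=\frac{c'}{\eta}.
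\end{equation}
Since $\nu^++\nu^-=2\mu$, the linear terms in \eqref{eq:false} cancel in this second difference. So \eqref{eq:false} fails at $\mu\ge\Leb/4$ as soon as $X_{j_l}(\mu)$ is $\eta_l$-critical along some sequences $j_l\to\infty$ and $\eta_l\to0$.

\smallskip
\noindent\textit{Step 3: near-ties are likely.} Let $X=Y+\eta\xi$, with $\xi$ uniform in $[-1,1]^N$. Assume that $Y$ is deterministic, and that $|Y_i|\le\eta/16$ outside a set $S$ with $\#S\le\alpha_0N$. We claim that
\begin{equation}\label{eq:prob}
\Prob(X\text{ is $\eta$-critical})\ge1/8 .
\end{equation}

If $p\le2$, the events $\{|X_i|\le\eta/N\}$ for $i\notin S$ are independent, each with probability $1/N$. Each of them makes $X$ critical, by flipping the $i$-th sign. So the probability in \eqref{eq:prob} is at least $1-e^{-1/2}$.

If $p>2$, let $\omega(\xi)$ be the first maximiser in $f_j(X)$ for a fixed ordering of $\mathcal C_j$. Apply Lemma \ref{lem:code} to the word $\zeta$ formed by the signs of $Y$ on $S$ and the signs of $\xi$ outside $S$. The resulting $\tilde\omega\in\mathcal C_j$ satisfies
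\[
\langle\tilde\omega-\omega(\xi),Y\rangle\ge-\eta N/8,\qquad\langle\tilde\omega,\xi\rangle\ge\sum_i|\xi_i|-2(N/9+\alpha_0N)\ge\sum_i|\xi_i|-N/4 .
\]
As $\langle\omega(\xi),X\rangle\ge\langle\tilde\omega,X\rangle$, we get $\langle\omega(\xi),\xi\rangle\ge\sum_i|\xi_i|-3N/8$. Hence $\Exp\langle\omega(\xi),\xi\rangle\ge N/8$.

Let $\xi^{(i)}$ be obtained from $\xi$ by changing the sign of $\xi_i$. This changes each difference $\langle\omega-\omega',X\rangle$ by at most $4\eta$, so $\omega(\xi^{(i)})=\omega(\xi)$ unless $X$ is critical. By symmetry,
\[
\Exp[\omega_i(\xi)\xi_i]=\tfrac12\Exp\big[(\omega_i(\xi)-\omega_i(\xi^{(i)}))\xi_i\big]\le\Prob(X\text{ is $\eta$-critical}).
\]
Summing over $i$ proves \eqref{eq:prob}.

\smallskip
\noindent\textit{Step 4: conclusion.} Suppose that the set in the statement lies in a negligible Borel set $\N$, with associated random measure $\rho$. Consider a realisation of $\rho$, and let $f$ be the density of its absolutely continuous part. By Lebesgue's differentiation theorem, $|\rho-f(x)\Leb|(B(x,t))=o(t^d)$ for $\Leb$-almost every $x$. Since each $\chi_{j,i}$ has zero mean, the functions $\sum_i|X_{j,i}(\rho)|\mathbf 1_{Q_{j,i}}$ tend to $0$ almost everywhere, hence in measure. So for every $\eta>0$, the proportion of indices $i$ with $|X_{j,i}(\rho)|>\eta/8$ tends to $0$ as $j\to\infty$.

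Let $\eta_l:=c\,2^{-l}$, with $c>0$ so small that $2\|\chi\|_\infty\sum_l\eta_l\le1/2$. Choose $j_1<j_2<\dots$ such that, with probability at least $1/2$, the above proportion for $(j,\eta)=(j_l,\eta_l)$ is at most $\alpha_0$. Let $(\xi_{l,i})$ be independent, uniform in $[-1,1]$ and independent of $\rho$. Set
\[
\rho':=\Big(1+2\sum_l\eta_l\sum_i\xi_{l,i}\chi_{j_l,i}\Big)\Leb,\qquad\mu:=\tfrac12\rho'+\tfrac12\rho .
\]
Then $\mu\ge\Leb/4$ and $X_{j_l}(\mu)=\frac12X_{j_l}(\rho)+\eta_l\xi_l$. Applying Step 3 conditionally on $\rho$, we see that $X_{j_l}(\mu)$ is $\eta_l$-critical with probability at least $1/16$. By Fatou's lemma, this occurs for infinitely many $l$ with probability at least $1/16$. Step 2 then gives $\Prob(\mu\in\N)\ge1/16$.

However, conditioning on $\rho'$ and using the definition of negligibility with $\epsilon=1/2$ gives $\Prob(\mu\in\N)=0$. This contradiction ends the proof.
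\end{proof}

\section{Optimal feedbacks}\label{sec:feed}

In \cite[Section 5]{BF}, optimal trajectories are characterised through the feedback sets
\[
\mathcal G(t,\mu):=\Big\{v(t,\mu,u):u\in U,\ \partial^-_{\mathrm D}\V(t,\mu)\big(1,v(t,\mu,u)\big)\le-L(\mu,u)\Big\}.
\]
Here $\partial^-_{\mathrm D}\V(t,\mu)(1,F)$ is the lower limit of $\epsilon^{-1}\big(\V(t+\epsilon,(\Id+\epsilon F)_\#\mu)-\V(t,\mu)\big)$ as $\epsilon\to0^+$. Theorem \ref{thm:sens} allows us to compute these sets from the costate alone.

\begin{cor}[Feedbacks and the Hamiltonian]
Suppose that \textnormal{(OCP)} and \textnormal{(R$_k$)} hold for some $k>2$. For almost every $\mu^0\in\Pc(K)$, every optimal pair issued from $\mu^0$ satisfies
\[
\mathcal G(t,\mu^*(t))=\big\{v(t,\mu^*(t),u):u\in U,\ \Ham^*(t,u)\ge\Ham^*(t,u^*(t))\big\}
\]
for almost every $t\in[0,T]$.
\end{cor}

\begin{proof}
At every time at which \eqref{eq:joint} holds, and for every $u\in U$, we have
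\[
\partial^-_{\mathrm D}\V(t,\mu^*(t))\big(1,v(t,\mu^*(t),u)\big)+L(\mu^*(t),u)=\Ham^*(t,u^*(t))-\Ham^*(t,u).\qedhere
\]
\end{proof}

At those times at which the maximisation condition of the maximum principle also holds, the optimal feedback set therefore consists exactly of the velocities generated by the maximisers of the Hamiltonian.

\end{document}
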